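\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Subnational prediction from national totals]{A distribution-free approach to predict subnational completeness of death registration from national totals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Models for the completeness of death registration are calibrated on countries and then applied to regions, whose errors are not observed. We determine what national errors can certify about regional ones. For a fixed predictor, we give an explicit prediction interval for an area that uses only the national residuals of $m$ other countries. Its marginal coverage, in a weighted average over areas, is at least $1-\alpha$ whenever $\alpha(m+1)>4$. No moments are required. We assume that countries are independent and identically distributed (iid), and that the area residuals of a country are either conditionally iid with equal weights, or nonnegative combinations of a country effect and independent symmetric shocks.

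We then find the shortest expected length of any valid rule based on national residuals, when countries have $k$ equally weighted, conditionally iid areas and $k,m\to\infty$. If each country may have its own distribution and $\log m=o(k)$, we obtain this length for every national law with finite variance. For normal national residuals with variance $\sigma^2/k$ and $\alpha\le1/3$, it equals $4\sigma/(3\sqrt\alpha)$, and the explicit interval attains it. If all countries share one distribution, with mean zero, a bounded density and all moments, the optimal length is constant on each range $k^{2\ell-2}\ll m\ll k^{2\ell}$ and is determined by the first $2\ell$ moments. For normal areas, the length available with area-level data is reached if and only if $m$ grows faster than every power of $k$.

\medskip
\noindent\textsc{Keywords}: Completeness of death registration, Aggregate data, Distribution-free prediction, Small areas, Gauss inequality.

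\section{Introduction}

The completeness of death registration is the share of deaths that the civil registration system records. Governments need it by region, to decide where registration should be strengthened and by how much registered death rates should be corrected. The classical death distribution methods, compared by \citet{murray}, treat migration as negligible or known. This is hard to defend for a region.

The empirical method of \citet{adair} instead regresses completeness on a few covariates across countries. The fitted equation is then applied to smaller populations, such as the counties of China \citep{zeng}. \citet{fuquene} developed a Bayesian version with Global-Local (GL) priors, fitted it to 120 countries, and used it for the 33 departments of Colombia. In both papers the training data are national. Regional errors largely cancel in a national total, so a good national fit may say little about a region. For example, in the table of \citet{fuquene} for Model 1, both sexes and the horseshoe prior, the rounded 95\% intervals contain the census value in 8 of the 33 departments. In Guain\'ia the interval is 83--88\% and the census value is 51\%. The census has errors of its own, but the comparison raises a basic question. Can national totals give a valid interval for a region at all, and how short can it be?

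Existing methods do not answer this question. Distribution-free prediction for hierarchical data and small areas calibrates on individual outcomes \citep{dunn,lee,bersson}. Disaggregation methods learn from coarse data, but their intervals rest on a model \citep{wu} or on a labelled fine-scale sample \citep{puffin}. \citet{oliveira} calibrate classifiers from label proportions, in the tradition of ecological inference; their outcomes are categorical. Closest to our setting is density estimation from sums of a fixed number of iid variables \citep{linton,meister,duvalkappus}. That work gives convergence rates under conditions on the characteristic function, not finite-sample coverage. For compound Poisson processes observed at long intervals, \citet{duval} found regimes in which the jump law cannot be estimated.

This paper gives three results.
\begin{enumerate}[label=(\roman*)]
\item A closed-form interval has finite-sample marginal coverage without a single area-level outcome. It needs iid countries, a fixed predictor, $\alpha(m+1)>4$, and one of two conditions that prevent systematic cancellation within a country (Theorem \ref{th:interval}).
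\item Suppose that countries have $k$ equally weighted, conditionally iid areas, with a distribution that may vary between countries. For $k,m\to\infty$ with $\log m=o(k)$, we find the exact optimal length at every national law with finite variance (Theorem \ref{th:hier}). At the normal law and level 95\%, it is about 1.52 times the length available with area-level data.
\item Suppose that all countries share one centred distribution with a bounded density and all moments. We find the exact optimal length between the thresholds $m=k^2,k^4,k^6,\dots$ (Theorem \ref{th:iid}). Odd moments create no threshold.
\end{enumerate}
To our knowledge, (i) is the first finite-sample distribution-free prediction interval for a real-valued outcome calibrated on sums alone.

Several ingredients are borrowed. The interval has the form of the empirical Chebyshev inequality of \citet{saw}, randomized as in \citet{ramdas}. Averaging characteristic functions to bound the spread of a summand goes back to the concentration inequalities of \citet{esseen}; here we also need the location and the sharp leading constant. Worst-case coverage under moment constraints is used by \citet{armstrong}, and lower bounds by moment matching by \citet{cai} and \citet{duval}. The extremal law in the normal case is the one in the inequality of \citet{gauss}.

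Section \ref{sec:method} presents the model and the explicit interval. Section \ref{sec:algorithm} defines optimal length and gives a general algorithm. Section \ref{sec:global} treats heterogeneous countries and Section \ref{sec:common} a common distribution. Section \ref{sec:conclusions} discusses limitations. All proofs are in Section \ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{A hierarchical model with unobserved area residuals}

Countries $i=1,\dots,m$ are used for calibration, and country $0$ is the target. Area $j=1,\dots,k_i$ of country $i$ has population share $p_{ij}$, registered death rate $r_{ij}$, true death rate $d_{ij}$ and completeness $c_{ij}=r_{ij}/d_{ij}$. Let $\tilde d_{ij}$ be the prediction of a fixed model, for instance one fitted to a separate set of countries. A predicted completeness $\tilde c_{ij}$ corresponds to $\tilde d_{ij}=r_{ij}/\tilde c_{ij}$.

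We work with death rates because they aggregate linearly. If $d_i$ is the true national rate, the national residual is
\[
e_i=d_i-\sum_jp_{ij}\tilde d_{ij}=\sum_jp_{ij}(d_{ij}-\tilde d_{ij}).
\]
It can be computed without knowing any $d_{ij}$. We write the observed quantity as
\begin{equation}\label{eq:model}
S_i=\sum_{j=1}^{k_i}w_{ij}X_{ij},\qquad w_{ij}\ge0,\qquad\sum_jw_{ij}^2=1 .
\end{equation}
The default choice is $X_{ij}=d_{ij}-\tilde d_{ij}$, $w_{ij}=p_{ij}/\|p_i\|_2$ and $S_i=e_i/\|p_i\|_2$. One may also take $X_{ij}=\sqrt{p_{ij}}(d_{ij}-\tilde d_{ij})$ with $w_{ij}=\sqrt{p_{ij}}$, or the residual number of deaths with $w_{ij}=k_i^{-1/2}$. In each case an interval for $X_{0j}$ gives one for $d_{0j}$, and hence for $c_{0j}$.

Some assumption is necessary, since two residuals of any size can cancel. Dropping the country index, we consider two conditions.
\begin{itemize}
\item[(A)] The weights are equal and $X_1,\dots,X_k$ are iid.
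\item[(B)] The weights are arbitrary and $X_j=\sum_{l=0}^na_{jl}\zeta_l$. Here all $a_{jl}\ge0$, $\zeta_0$ is a constant, and $\zeta_1,\dots,\zeta_n$ are independent and symmetric about zero.
\end{itemize}
Condition (A) allows any skewness and any tails. Condition (B) holds, given the country effect and the scales, for residuals of the GL form $u_i+\epsilon_{ij}$. It also allows area-specific variances, nested regional effects and spatial moving averages with nonnegative coefficients.

The following inequality bounds the summands by the sum.

\begin{theorem}\label{th:ineq}
Under (A) or (B), with $S=\sum_jw_jX_j$, every $b>0$ satisfies
\begin{equation}\label{eq:ineq}
\sum_jw_j^2\,E\min(b^2X_j^2,1)\le(b+2)^2\,E\frac{S^2}{1+S^2}.
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{pf:ineq}.\end{proof}

The factor does not depend on $k$. It cannot be smaller than $b^2$, as independent fair signs $X_j=\pm1/b$ show. Equal weights cannot simply be dropped from (A). To see this, take $n$ weights $1/n$ and one weight $(1-1/n)^{1/2}$, and let $X$ have mean $-1$ and equal $1$ with probability $1-p$. As $n\to\infty$, $S$ converges in law to $X-1$, which vanishes with probability $1-p$.

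For $\alpha(m+1)>4$, and $\xi$ uniform on $(0,1)$ and independent of the data, define
\begin{equation}\label{eq:interval}
t_\alpha=\frac{(S_1^2+\dots+S_m^2)^{1/2}}{\sqrt{\alpha(m+1)}-2},\qquad
C=\big[-\sqrt\xi\,t_\alpha,\ \sqrt\xi\,t_\alpha\big].
\end{equation}

\begin{theorem}\label{th:interval}
Let $\Theta_i$ be a latent state of country $i$ that includes $k_i$ and the weights. Suppose that the pairs $(\Theta_i,(X_{ij})_j)$, $i=0,\dots,m$, are iid, and that (A) or (B) holds given $\Theta_i$. If $\alpha\in(0,1)$ and $\alpha(m+1)>4$, then
\[
E\sum_jw_{0j}^2\,\mathbf 1\{X_{0j}\in C\}\ge1-\alpha .
\]
In particular, $\Pr(X_{01}\in C)\ge1-\alpha$ if the $X_{0j}$ have a common marginal law given $\Theta_0$. If $ES_1^2=\sigma^2<\infty$, the length of $C$ satisfies
\begin{equation}\label{eq:length}
E|C|\le\frac43\,\frac{\sigma\sqrt m}{\sqrt{\alpha(m+1)}-2}\ \longrightarrow\ \frac{4\sigma}{3\sqrt\alpha}\qquad(m\to\infty).
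\end{equation}
\end{theorem}
\begin{proof}See Section \ref{pf:interval}.\end{proof}

With $w_{ij}=\sqrt{p_{ij}}$, the guarantee refers to the area of a randomly chosen resident. The non-randomized interval $[-t_\alpha,t_\alpha]$ is also valid and is $3/2$ times as long on average.

\section{Prediction algorithm and formulation of optimal length}\label{sec:algorithm}

From now on, every country has $k$ equally weighted areas and $\alpha\in(0,1)$ is fixed. Country $i$ draws a distribution $F_i$ from a law $\Pi$, and its area residuals are iid from $F_i$. Let $G_k(F)$ be the law of $k^{-1/2}(X_1+\dots+X_k)$ under $F$. The \emph{national law} and the \emph{area law} are
\[
G_\Pi=\int G_k(F)\,d\Pi(F),\qquad Q_\Pi=\int F\,d\Pi(F).
\]
Model $\cH$ contains all $\Pi$. Model $\cI$ contains only point masses, so that all countries share one unknown $F$.

A \emph{rule} is a measurable function $f(\mathbf S,x)\in[0,1]$, the probability of including $x$ after observing $\mathbf S=(S_1,\dots,S_m)$. This covers all randomized prediction sets, whether or not they are intervals. A rule is \emph{honest} over a model $\cM$ if $E\int f(\mathbf S,x)\,dQ_\Pi(x)\ge1-\alpha$ for every $\Pi\in\cM$. Its length at a national law $G$ is
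\[
\Len(G)=E\int f(\mathbf S,x)\,dx,\qquad S_1,\dots,S_m\ \text{iid from }G .
\]
For a law $Q$ on $\R$, put
\begin{align*}
K_Q(L)&=\sup\Big\{\int f\,dQ:\ 0\le f\le1,\ \int f\,dx\le L\Big\},\\
L(Q)&=\inf\{L:K_Q(L)\ge1-\alpha\}.
\end{align*}
Thus $L(Q)$ is the shortest length available to someone who knows $Q$.

The algorithm compares laws $G,H$ with characteristic functions $\chi_G,\chi_H$ by
\[
\rho(G,H)^2=\int|\chi_G(u)-\chi_H(u)|^2\varphi(u)\,du,
\]
where $\varphi$ is the standard normal density. By the usual proof of L\'evy's continuity theorem, convergence in $\rho$ to a probability law is equivalent to weak convergence. Let $\cF$ be an enumeration of the continuous, compactly supported, piecewise linear functions $\R\to[0,1]$ with rational nodes and values.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $\mathbf S$, a model $\cM\in\{\cH,\cI\}$ and $\delta>0$. If $\delta+\sqrt\delta\ge\alpha$ or $\sqrt\delta(m+1)\le4$, return $\R$. Otherwise proceed as follows.
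\begin{enumerate}
\item Put $\varepsilon=(m\delta)^{-1/2}$. Retain those $\Pi\in\cM$ with $\rho(G_\Pi,\hat G)<\varepsilon$, where $\hat G$ is the empirical law of $\mathbf S$.
\item Call $f\in\cF$ admissible if $\int f\,dQ_\Pi\ge1-\alpha+\delta+\sqrt\delta$ for all retained $\Pi$. Let $\hat f$ be the first admissible function whose integral is within $1/m$ of the infimum over admissible functions. If there is none, let $\hat f\equiv1$.
\item Return $\{x:\hat f(x)\ge\xi\}\cap[-t_{\sqrt\delta},t_{\sqrt\delta}]$.
\end{enumerate}
\medskip

The algorithm serves to show that the lower bounds below are attained. We make no claim about its computational cost. All limits are taken as $k\to\infty$ with $m=m_k\to\infty$.

\begin{theorem}\label{th:alg}
\begin{enumerate}[label=(\roman*)]
\item Algorithm 1 is honest over $\cM$ for all $k$, $m$ and $\delta$.
\item Let $\delta\to0$ and $m\delta\to\infty$, and let $G^{(k)}$ be laws with bounded second moments. Let $\cQ$ be a convex, weakly compact set of laws with the following property: whenever $\Pi_k\in\cM$ and $\rho(G_{\Pi_k},G^{(k)})\le2\varepsilon$ along a subsequence, $Q_{\Pi_k}$ converges weakly to a member of $\cQ$ along a further subsequence. Then Algorithm 1 satisfies
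\[
\limsup\Len(G^{(k)})\le\sup_{Q\in\cQ}L(Q).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:alg}.\end{proof}

It remains to identify the area laws that national data cannot exclude.

\section{Results: optimal length with heterogeneous countries}\label{sec:global}

Every law $P$ on $\R$ is a national law in $\cH$, since all areas of a country may have the same residual. Consider random triples $(\mu,v,F)$ in which $F$ is a distribution with mean zero and variance at most $v<\infty$. Require that
\begin{equation}\label{eq:decomp}
\mu+\sqrt v\,Z\sim P,
\end{equation}
where $Z$ is standard normal and independent of the triple. Let $\cQ(P)$ be the set of mean measures $EF$ of such triples, and put
\[
\Lambda(P)=\sup_{Q\in\cQ(P)}L(Q).
\]
In words, any normal component of the national law may be the trace of area-level variation of arbitrary shape.

\begin{theorem}\label{th:hier}
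Let $P$ be a law on $\R$.
\begin{enumerate}[label=(\roman*)]
\item If $\log m=o(k)$, every sequence of rules honest over $\cH$ satisfies $\liminf\Len(P)\ge\Lambda(P)$.
\item If $P$ has finite variance, Algorithm 1 with $\cM=\cH$ and $\delta=m^{-1/2}$ satisfies $\limsup\Len(P)\le\Lambda(P)$.
\item Let $\alpha\le1/3$. Let $P$ be the law of $\sqrt V Z$, where $V$ is independent of $Z$, $EV=\sigma^2\in(0,\infty)$ and $V\le\sigma^2/(3\alpha)$. This includes $P=N(0,\sigma^2)$. Then
\[
\Lambda(P)=\frac{4\sigma}{3\sqrt\alpha},
\]
so the interval \eqref{eq:interval} is asymptotically optimal at $P$ when $\log m=o(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:hier}.\end{proof}

The rule in (ii) does not know $P$, while the bound in (i) applies even to rules designed for $P$. The answer depends on the shape of $P$ and not only on its variance. For example, $\Lambda(P)=0$ if $P$ has bounded support, since \eqref{eq:decomp} then forces $v=0$.

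The least favourable area law in (iii) is
\begin{equation}\label{eq:spike}
Q^*=(1-3\alpha)\,\delta_0+3\alpha\,\mathrm{Uniform}\big[-\sigma/\sqrt\alpha,\ \sigma/\sqrt\alpha\big],
\end{equation}
where $\delta_0$ is the point mass at zero. Most areas lie on the regression and a few lie far from it. This is the pattern that motivates GL priors for small areas \citep{tang}. Normal national residuals cannot rule it out with any subexponential number of countries.

\section{National and subnational prediction with a common distribution}\label{sec:common}

Under $\cI$, departures from normality cannot be attributed to differences between countries. More can then be learned. Let $M_j(F)$ be the $j$th moment of $F$. For an integer $\ell\ge1$, define
\begin{align*}
\cQ_\ell(F)&=\big\{Q:\ M_j(Q)=M_j(F)\text{ for }j<2\ell,\ \ M_{2\ell}(Q)\le M_{2\ell}(F)\big\},\\
\Lambda_\ell(F)&=\sup_{Q\in\cQ_\ell(F)}L(Q).
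\end{align*}

\begin{theorem}\label{th:iid}
Let $F$ have mean zero, variance $\sigma^2$, a bounded density and finite moments of all orders.
\begin{enumerate}[label=(\roman*)]
\item If $m=o(k^{2\ell})$, every sequence of rules honest over $\cI$ satisfies $\liminf\Len(G_k(F))\ge\Lambda_\ell(F)$.
\item If $m/k^{2\ell-2}\to\infty$, choose $\delta\to0$ with $m\delta/k^{2\ell-2}\to\infty$. Then Algorithm 1 with $\cM=\cI$ satisfies $\limsup\Len(G_k(F))\le\Lambda_\ell(F)$.
\item If $\alpha\le1/3$, then $\Lambda_1(F)=4\sigma/(3\sqrt\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:iid}.\end{proof}

The conditions on $F$ specify only where length is measured. The rule in (ii) is honest for every distribution. The third moment becomes estimable at $m\gg k$, but the optimal length does not change there, because a small mass far in one tail can produce any third moment that is required.

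\begin{corollary}\label{cor}
Let $F=N(0,\sigma^2)$. There are rules honest over $\cI$ with $\Len(G_k(F))\to L(F)$ if and only if $\log m/\log k\to\infty$.
\end{corollary}
\begin{proof}See Section \ref{pf:cor}.\end{proof}

Table \ref{tab} summarizes the normal case. Its third row uses the function $f(x)=(1-x^4/(60\sigma^4))_+$. This function has mean at least $0.95$ under each law in $\cQ_2(F)$, and its integral is $\frac85\,60^{1/4}\sigma$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
Model & Number of countries & Optimal length divided by $\sigma$\\ \hline
$\cH$ & $\log m=o(k)$ & $5.96$\\
$\cI$ & $m=o(k^2)$ & $5.96$\\
$\cI$ & $k^2\ll m\ll k^4$ & greater than $L(F)/\sigma$, at most $4.46$\\
$\cI$ & $\log m/\log k\to\infty$ & $L(F)/\sigma=3.92$\\ \hline\hline
\end{tabular}
\caption{Limiting expected length of the best honest 95\% prediction set for one area, when $S_i\sim N(0,\sigma^2)$.}
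\label{tab}
\end{table}

The national residual rate has standard deviation $\sigma/\sqrt k$. In the first two rows, an honest interval for an area must therefore be about $1.52\sqrt k$ times as long as the corresponding national interval. The Colombian application has $m=120$ and $k=33$, so that $k^2=1089$. The departments are unequal and our bounds are asymptotic, but these numbers point to the first two rows.

\section{Concluding remarks and discussion}\label{sec:conclusions}

Under (A) or (B), national totals suffice for valid subnational prediction. The necessary correction has two parts. A factor $\sqrt k$ undoes the averaging, and a constant factor pays for the unknown shape of the area law. Theorems \ref{th:hier} and \ref{th:iid} determine that constant for equally weighted areas. Their lower bounds apply to Bayesian prediction sets as well. A prior can shorten the sets only by giving up honesty over the model. The proofs use nothing about mortality except additivity, so they apply equally to spatial disaggregation and pooled specimens.

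There are several limitations. Coverage is marginal over countries and does not hold for each named country. The interval \eqref{eq:interval} is conservative for small $\alpha m$. At $m=120$, the bound \eqref{eq:length} exceeds its limit by a factor of about $5.3$ for $\alpha=0.05$ and $1.7$ for $\alpha=0.2$. We have not applied the interval to data, and we treat the national death totals as correct.

The lower bounds concern rules that use only the calibration residuals. They do not use the target's own national total, or the constraint that completeness is at most one. Finally, we have not determined the optimal length at the boundaries $m\asymp k^{2\ell}$ under $\cI$, or for exponentially large $m$ under $\cH$.

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:ineq}}\label{pf:ineq}

Put $\eta=E[S^2/(1+S^2)]$. The left side of \eqref{eq:ineq} is at most one, so we may assume that $\eta<(b+2)^{-2}$. Set
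\[
z=\frac4{b+1},\qquad U=b\sqrt z,\qquad\chi(u)=Ee^{iuS},\qquad\kappa(y)=1-\frac{\sin y}y .
\]

\emph{Step 1: the sum.} For $a,c\ge0$ we have $\min(as^2,c)\le(a+c)s^2/(1+s^2)$. Since $1-\cos y\le\min(y^2/2,2)$, every $u\in[0,U]$ satisfies
\[
D(u):=1-\re\chi(u)\le\Big(\frac{U^2}2+2\Big)\eta\le\frac{2(b^2+b+1)}{(b+1)(b+2)^2}\le\frac2{b+4}.
\]
Hence $\re\chi>0$ on $[0,U]$. From $-\log(1-D)\le D/\sqrt{1-D}$ and $(b+2)(b+4)\le(b+3)^2$ we get
\[
-\log\re\chi(u)\le\frac{b+3}{b+2}\,D(u).
\]
The average of $D$ over $[0,U]$ is $E\kappa(US)$, and $\kappa(y)\le\min(y^2/6,4/3)$. This average is therefore at most $(U^2/6+4/3)\eta=(z/6)(b^2+2b+2)\eta$. Thus
\begin{equation}\label{eq:s1}
\frac1U\int_0^U-\log\re\chi(u)\,du\le\frac z6\cdot\frac{(b+3)(b^2+2b+2)}{b+2}\,\eta .
\end{equation}

\emph{Step 2: the summands.} Under (A), put $T_l=X_l/\sqrt k$. Under (B), put $T_l=(\sum_jw_ja_{jl})\zeta_l$. In both cases $S=\sum_lT_l$. We claim that
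\begin{equation}\label{eq:s2}
\sum_lE(1-\cos uT_l)\le-\log\re\chi(u),\qquad0\le u\le U .
\end{equation}
Under (B), $\re\chi(u)=\prod_lE\cos uT_l$. Each factor is continuous, equals one at zero and does not vanish on $[0,U]$. So each factor is positive, and \eqref{eq:s2} follows from $1-x\le-\log x$.

Under (A), write $Ee^{iuT_1}=r(u)e^{i\theta(u)}$ with $r>0$, $\theta$ continuous and $\theta(0)=0$. Since $\re\chi=r^k\cos k\theta>0$, continuity gives $|k\theta|<\pi/2$. Consequently
\[
-\log\re\chi\ge k(1-r)+\frac{k^2\theta^2}2\ge k(1-r)+kr(1-\cos\theta)=k(1-r\cos\theta),
\]
which is \eqref{eq:s2}.

\emph{Step 3: truncated second moments.} Because $z\le4$, all real $y$ satisfy
\[
\kappa(y)\ge\tfrac16(1-z/20)\min(y^2,z).
\]
For $y^2\le z$ this follows from the Taylor expansion of the sine. For $y^2>z$ we have $\kappa(y)\ge\kappa(\sqrt z)$, since $\sin y/y$ decreases on $[0,\pi]$ and is at most $1/\pi<(\sin2)/2$ afterwards. Now average \eqref{eq:s2} over $u$ and apply \eqref{eq:s1}. Using $\min(U^2T^2,z)=z\min(b^2T^2,1)$ and $1-z/20=(5b+4)/(5b+5)$, we obtain
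\[
\sum_lE\min(b^2T_l^2,1)\le\frac{(b+3)(b^2+2b+2)(5b+5)}{(b+2)(5b+4)}\,\eta\le(b+2)^2\eta .
\]
The last step is the inequality
\[
5b^4+30b^3+65b^2+70b+30\le5b^4+34b^3+84b^2+88b+32 .
\]

\emph{Step 4: the areas.} Under (A), the result follows from $k\min(b^2X^2/k,1)\ge\min(b^2X^2,1)$. Under (B), condition on $|\zeta_1|,\dots,|\zeta_n|$. The conditional mean of $X_j^2$ is $\sum_la_{jl}^2\zeta_l^2$. Nonnegativity gives $\sum_jw_j^2a_{jl}^2\zeta_l^2\le T_l^2$. By concavity and subadditivity of $x\mapsto\min(x,1)$,
\[
\sum_jw_j^2E\min(b^2X_j^2,1)\le E\min\Big(b^2\sum_lT_l^2,1\Big)\le\sum_lE\min(b^2T_l^2,1).\qed
\]

\subsection{Proof of Theorem \ref{th:interval}}\label{pf:interval}

Let $A=S_1^2+\dots+S_m^2$ and $b=\sqrt{\alpha(m+1)}-2$. Condition on $A$ and $\Theta_0$. If $A>0$, integrating over $\xi$ shows that $X_{0j}\notin C$ with probability $E\min(b^2X_{0j}^2/A,1)$. Theorem \ref{th:ineq}, applied to $X_{0j}/\sqrt A$, gives
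\[
\sum_jw_{0j}^2\Pr(X_{0j}\notin C\mid A,\Theta_0)\le(b+2)^2E\Big[\frac{S_0^2}{S_0^2+A}\,\Big|\,A,\Theta_0\Big].
\]
For $A=0$ the same bound holds with $0/0=0$, by applying the theorem to $X_{0j}/t$ and letting $t\downarrow0$. Since $S_0,\dots,S_m$ are exchangeable, $E[S_0^2/(S_0^2+A)]\le1/(m+1)$. The expected left side is therefore at most $(b+2)^2/(m+1)=\alpha$. Finally, \eqref{eq:length} follows from $E\sqrt\xi=2/3$ and $E\sqrt A\le\sigma\sqrt m$.\qed

\subsection{Proof of Theorem \ref{th:alg}}\label{pf:alg}

The distance $\rho(G,\hat G)$ is continuous in $\mathbf S$. The samples at which a given $f$ is not admissible thus form an open set, and the rule is measurable. If the data are iid from $G$, then $E\rho(G,\hat G)^2\le1/m$, so
\begin{equation}\label{eq:band}
\Pr\{\rho(G,\hat G)\ge\varepsilon\}\le\delta .
\end{equation}

(i) The true $\Pi$ is retained with probability at least $1-\delta$. Hence $E\int\hat f\,dQ_\Pi\ge1-\alpha+\sqrt\delta$. By Theorem \ref{th:interval}, intersecting with $[-t_{\sqrt\delta},t_{\sqrt\delta}]$ loses at most $\sqrt\delta$.

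(ii) Fix $L>L'>\sup_{\cQ}L(Q)$. Each $K_Q$ is concave and nondecreasing with limit one, so $K_Q(L')>1-\alpha$. Let $\mathcal C$ be the convex set of continuous, compactly supported $f:\R\to[0,1]$ with $\int f\,dx<L$. Approximation in $L^1(Q+dx)$ gives $\sup_{f\in\mathcal C}\int f\,dQ>1-\alpha$ for each $Q\in\cQ$. This supremum is lower semicontinuous in $Q$, so its minimum over $\cQ$ also exceeds $1-\alpha$.

The function $\int f\,dQ$ is affine in each argument and continuous in $Q$, and $\cQ$ is convex and compact. The minimax theorem of \citet{fan} therefore allows the minimum and the supremum to be exchanged. This gives one $f^*\in\mathcal C$ with $\min_{\cQ}\int f^*dQ>1-\alpha$. By uniform approximation we may take $f^*\in\cF$.

The assumed property of $\cQ$ now implies that, for large $k$, every $\Pi\in\cM$ with $\rho(G_\Pi,G^{(k)})\le2\varepsilon$ has $\int f^*dQ_\Pi\ge1-\alpha+\delta+\sqrt\delta$. On the event $\rho(G^{(k)},\hat G)<\varepsilon$, the function $f^*$ is thus admissible, and $\int\hat f\,dx\le L+1/m$. Off this event the length is at most $2t_{\sqrt\delta}$, and $Et_{\sqrt\delta}^2=O(\delta^{-1/2})$. By \eqref{eq:band} and the Cauchy--Schwarz inequality, that part contributes $O(\delta^{1/4})$.\qed

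\subsection{Proof of Theorem \ref{th:hier}}\label{pf:hier}

We first record two facts used here and in the next proof. Theorem \ref{th:ineq} with $b=1$, applied to $X_j/t$ given $F$, yields
\begin{equation}\label{eq:tight}
Q_\Pi(|x|\ge t)\le9\int\frac{s^2}{t^2+s^2}\,dG_\Pi(s).
\end{equation}
So tight national laws have tight area laws, uniformly in $k$. Next, for a rule honest over $\cM$ and a law $G$, let $\bar f(x)=Ef(\mathbf S,x)$ with $\mathbf S\sim G^{\otimes m}$. Then $\int\bar f\,dx=\Len(G)$, and every $\Pi\in\cM$ satisfies
\begin{equation}\label{eq:two}
\int\bar f\,dQ_\Pi\ge1-\alpha-\TV(G^{\otimes m},G_\Pi^{\otimes m}).
\end{equation}

\subsubsection*{Part (i)}
Fix $Q\in\cQ(P)$, with triple $(\mu,v,F)$, and fix $\eta\in(0,1)$. Choose $v_0>0$ with $\Pr(0<v<v_0)\le\eta$, and put $s^2=\eta(1-\eta)v_0$. We build a member of $\cH$ whose national law is very close to $P$. Below, $Z,Z_0,Z'$ are independent standard normal variables, and $\varphi_v$ is the $N(0,v)$ density.

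\emph{Step 1: regular countries.} Fix a triple with $v\ge v_0$ and let $Y\sim F$. Let $F^\eta$ be the law of $(1-\eta)Y+sZ$. Let $Y^\circ$ be $Y\mathbf 1\{|Y|\le R\}$ minus its mean, and let $F^\circ$ be the law of $(1-\eta)Y^\circ+sZ$. Take the smallest integer $R$ with $\TV(F^\circ,F^\eta)\le\eta$. It exists because $EY=0$ and $s>0$. The variance of $F^\circ$ is at most $(1-\eta)^2v+s^2\le(1-\eta)v$. Put $r^2=(1-\eta)v-\Var F^\circ$. A \emph{regular} country has residuals
\[
X_j=W_j+\frac{\mu+rZ_0}{\sqrt k},\qquad W_j\text{ iid from }F^\circ .
\]
These are iid given the triple and $Z_0$.

\emph{Step 2: domination.} For this country, $S-\mu$ has the law of $T+\tau Z'$. Here $T=k^{-1/2}(1-\eta)\sum_jY_j^\circ$, $\tau^2=s^2+r^2$, and $\Var T+\tau^2=(1-\eta)v$. By the central limit theorem, the density $g_k(x)=E\varphi_{\tau^2}(x-T)$ converges locally uniformly to $\varphi_{(1-\eta)v}(x)$.

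Put $v'=(1-\eta/2)v$. Since $Y^\circ$ is bounded and centred, there is $c>0$, depending on the triple, with
\[
Ee^{\theta(T+\tau Z')}\le e^{v'\theta^2/2}\qquad\text{for }|\theta|\le c\sqrt k .
\]
Use $\varphi_{\tau^2}(y)\le(2\pi\tau^2)^{-1/2}e^{-\theta y+\tau^2\theta^2/2}$ with $\theta=x/v'$. This gives
\[
g_k(x)\le(2\pi\tau^2)^{-1/2}e^{-x^2/(2v')}\qquad\text{for }|x|\le cv'\sqrt k .
\]
As $v'<v$, the right side is below $\varphi_v(x)$ outside a fixed compact set. On that compact set, $(1-\eta)\varphi_{(1-\eta)v}\le\sqrt{1-\eta}\,\varphi_v$. Hence $(1-\eta)g_k\le\varphi_v$ on $|x|\le cv'\sqrt k$ for large $k$. Chernoff's bound for the remaining mass gives
\[
\Delta_k:=\int\big((1-\eta)g_k-\varphi_v\big)_+dx\le2e^{-c^2v'k/2}\qquad\text{for large }k .
\]
Call a triple \emph{good} if $v\ge v_0$ and $\Delta_k\le m^{-2}$. Since $\log m=o(k)$, every triple with $v\ge v_0$ is eventually good. The probability of a good triple therefore tends to $\Pr(v\ge v_0)$.

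\emph{Step 3: the mixture.} Draw a triple. If it is good, generate a regular country with probability $1-\eta$. Let $G'$ be the resulting sub-probability law of $S$. By \eqref{eq:decomp} and the definition of a good triple, $(G'-P)_+$ has mass at most $m^{-2}$.

In all other cases, draw $S$ from the normalized measure $(P-G')_+$ and set every $X_j=S/\sqrt k$. This defines $\Pi\in\cH$. The mass of $(P-G')_+$ is at least $1-G'(\R)$, so $(G_\Pi-P)_+=(G'-P)_+$. It follows that $\TV(G_\Pi^{\otimes m},P^{\otimes m})\le1/m$.

\emph{Step 4: coverage.} A country is not regular with probability at most $\Pr(v=0)+2\eta+o(1)$. Given its triple, the area law of a regular country is within $\eta+o(1)$ of $F^\eta$ in total variation. Indeed, $F^\circ$ has a $N(0,s^2)$ component and the shift tends to zero. By bounded convergence, uniformly in $\bar f$,
\[
\int\bar f\,dQ_\Pi\le\Pr(v=0)+E\Big[\mathbf 1\{v\ge v_0\}\int\bar f\,dF^\eta\Big]+3\eta+o(1).
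\]
Put $g(y)=E\bar f((1-\eta)y+sZ)$ for $y\ne0$, and $g(0)=1$. Since $F=\delta_0$ when $v=0$, the first two terms on the right sum to at most $\int g\,dQ$. Also $\int g\,dy=\Len(P)/(1-\eta)$. By \eqref{eq:two},
\[
1-\alpha\le K_Q\Big(\frac{\Len(P)}{1-\eta}\Big)+3\eta+o(1).
\]
Suppose that $\liminf\Len(P)<L'<L(Q)$. Then $K_Q(L')<1-\alpha$, and the display fails along a subsequence when $\eta$ is small. This proves (i).

\subsubsection*{Part (ii)}
We verify the hypothesis of Theorem \ref{th:alg}(ii) for $G^{(k)}=P$ and $\cQ=\cQ(P)$.

The set $\cQ(P)$ is nonempty and convex. For a triple satisfying \eqref{eq:decomp},
\[
\Pr(|\mu|>R)\le2P(|x|>R),\qquad\Pr(v>R^2)\le\frac{P(|x|>R)}{\Pr(|Z|>1)}.
\]
Laws with second moment at most $R^2$ form a compact set, so the laws of the triples are tight. The conditions that $F$ has mean zero and variance at most $v$ are closed, and so is \eqref{eq:decomp}. Hence $\cQ(P)$ is the continuous image of a compact set.

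Now let $G_{\Pi_k}\to P$ weakly. Draw $F_k\sim\Pi_k$ and put $H_k=G_k(F_k)$. The mean measures of $H_k$ are tight, and by \eqref{eq:tight} so are those of $F_k$. The pairs $(F_k,H_k)$ are therefore tight. Passing to a subsequence and using Skorokhod's representation, we may assume that $(F_k,H_k)\to(F,H)$ almost surely. Then $EH=P$ and $Q_{\Pi_k}\to EF$.

Fix an outcome at which this convergence holds. For $X\sim F_k$, the iid copies of $X/\sqrt k$ form a null array whose sums converge in law to $H$. We use the classical criterion for such arrays \citep[Chapter 15]{kallenberg}. It states that $H$ is infinitely divisible, with some Gaussian variance $a$ and L\'evy measure $\nu$. Moreover, if $h>0$, $\nu\{-h,h\}=0$ and $Y_k=X\mathbf 1\{|X|\le h\sqrt k\}$, then
\[
\sqrt k\,EY_k\ \text{has a finite limit},\qquad\Var Y_k\to a+\int_{|x|\le h}x^2\,d\nu .
\]
The variables $Y_k$ converge in law to $F$, and their second moments are bounded. So $F$ has mean zero. By Fatou's lemma and $h\downarrow0$, its variance $v$ is at most $a$.

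Thus $H=N(0,v)*H'$ for a law $H'$, which is determined measurably by $(F,H)$ through its characteristic function. Draw $\mu$ from $H'$. The triple $(\mu,v,F)$ satisfies \eqref{eq:decomp}, and so $EF\in\cQ(P)$.

\subsubsection*{Part (iii)}
Every $Q\in\cQ(P)$ has second moment at most $Ev\le\sigma^2$. The function $f(x)=(1-\alpha x^2/\sigma^2)_+$ then has $\int f\,dQ\ge1-\alpha$ and $\int f\,dx=4\sigma/(3\sqrt\alpha)$. This is the upper bound.

For the lower bound, put $h=\sigma/\sqrt\alpha$ and take
\[
\mu=0,\qquad v=V,\qquad F=\Big(1-\frac{3V}{h^2}\Big)\delta_0+\frac{3V}{h^2}\,\mathrm{Uniform}[-h,h].
\]
This $F$ has variance $V$, and $EF$ is the law $Q^*$ in \eqref{eq:spike}. For $L\le2h$ we have $K_{Q^*}(L)=1-3\alpha+3\alpha L/(2h)$. Hence $L(Q^*)=4h/3$. The optimality of \eqref{eq:interval} follows from (i) and \eqref{eq:length}.\qed

\subsection{Proof of Theorem \ref{th:iid}}\label{pf:iid}

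\subsubsection*{Part (i)}
Fix $Q\in\cQ_\ell(F)$ and $\eta\in(0,1)$.

\emph{Step 1: matching $2\ell+1$ moments.} Let $Q_N$ be $Q$ conditioned on $[-N,N]$ and then convolved with the uniform law on $[-1/N,1/N]$. Define
\[
r_j=\frac{M_j(F)-(1-\eta)M_j(Q_N)}\eta,\qquad0\le j\le2\ell+1 .
\]
As $N\to\infty$, $r_j\to M_j(F)$ for $j<2\ell$, and $r_{2\ell}$ has a limit that is at least $M_{2\ell}(F)$. The Hankel matrix of $F$ is positive definite because $F$ has a density. We can therefore fix $N$ such that $(r_{i+j})_{0\le i,j\le\ell}$ is positive definite and $Q[-N,N]\ge1-\eta$.

There is a law $R$ with a bounded, compactly supported density and moments $r_1,\dots,r_{2\ell+1}$. Otherwise, separate this vector from the convex set of moment vectors of such laws. This gives a nonconstant polynomial $q(x)=\sum_{j=0}^{2\ell+1}q_jx^j$ with $\sum_jq_jr_j=0$ and with a nonnegative integral under every such law. Then $q\ge0$ on $\R$. So $q$ has degree at most $2\ell$ and is a sum of squares. Positive definiteness gives $\sum_jq_jr_j>0$, a contradiction.

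The law $F'=(1-\eta)Q_N+\eta R$ has a bounded, compactly supported density and shares its first $2\ell+1$ moments with $F$. Convolution with a probability law does not increase $K$, so
\begin{equation}\label{eq:conc}
K_{F'}(L)\le K_Q(L)+\eta\qquad\text{for all }L .
\end{equation}

\emph{Step 2: the national laws are close.} Rescale so that $\sigma=1$, and let $g$ and $g'$ be the densities of $G_k(F)$ and $G_k(F')$. We use the local Edgeworth expansion for laws with a bounded density and all moments \citep[Chapter VII, Theorem 15]{petrov}. Uniformly in $x$,
\[
g(x)=\varphi(x)\Big(1+\sum_{n=1}^{8\ell}k^{-n/2}q_n(x)\Big)+o(k^{-4\ell}).
\]
Here $q_n$ is a polynomial determined by the first $n+2$ moments, and $\int q_n\varphi=0$. The same expansion holds for $g'$, with the same $q_n$ for $n<2\ell$.

On $I=\{x^2\le4\ell\log k\}$ we have $\varphi\ge k^{-2\ell}/\sqrt{2\pi}$. Thus, uniformly on $I$ and for some constants $B$ and $n_0$,
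\[
g=(1+o(1))\varphi,\qquad|g-g'|\le Bk^{-\ell}(1+|x|^{n_0})\varphi .
\]
This gives $\int_I(\sqrt g-\sqrt{g'})^2=O(k^{-2\ell})$. Integrating the expansions over $I$ shows that each density has mass $O(k^{-2\ell})$ outside $I$. The squared Hellinger distance is therefore $O(k^{-2\ell})$.

Since $m=o(k^{2\ell})$, the total variation distance between the $m$-fold products tends to zero. By \eqref{eq:two} and \eqref{eq:conc},
\[
1-\alpha\le K_Q\big(\Len(G_k(F))\big)+\eta+o(1).
\]
As $\eta$ is arbitrary, $\liminf\Len(G_k(F))\ge L(Q)$.

\subsubsection*{Part (ii)}
The set $\cQ_\ell(F)$ is convex. It is weakly compact by Markov's inequality, uniform integrability and Fatou's lemma. We verify the remaining hypothesis of Theorem \ref{th:alg}(ii).

Suppose that $\rho(G_k(F_k),G_k(F))\le2\varepsilon$. Both national laws converge weakly to $N(0,\sigma^2)$. By \eqref{eq:tight}, we may pass to a subsequence along which $F_k\to Q$. We must show that $Q\in\cQ_\ell(F)$.

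Let $\psi_k,\psi$ be the characteristic functions of $F_k,F$, and let $\chi_k,\chi$ be those of their national laws. Both $\chi_k$ and $\chi$ converge uniformly on $[0,2\ell]$ to $e^{-\sigma^2u^2/2}$. For large $k$, continuity in $u$ gives
\[
\psi_k(u/\sqrt k)=\exp\{k^{-1}\log\chi_k(u)\},\qquad0\le u\le2\ell,
\]
with the principal logarithm, and likewise for $\psi$. Hence, for a constant $B$,
\[
|\psi_k(u/\sqrt k)-\psi(u/\sqrt k)|\le\frac Bk\,|\chi_k(u)-\chi(u)|,\qquad0\le u\le2\ell .
\]
The bound on $\rho$ gives $\int_{1/2}^1\sum_{j=1}^{2\ell}|\chi_k(ju)-\chi(ju)|^2du=O(\varepsilon^2)$. So there is $u_k\in[1/2,1]$ such that $h=u_k/\sqrt k$ satisfies
\[
|\psi_k(jh)-\psi(jh)|=O(\varepsilon/k),\qquad j=0,\pm1,\dots,\pm2\ell .
\]

Put $y(x)=(e^{ihx}-1)/(ih)$. The functions $y^n$ for $n<2\ell$, and $|y|^{2\ell}$, are linear combinations of $e^{ijhx}$, $|j|\le2\ell$, with coefficients $O(k^\ell)$. Their integrals under $F_k$ and $F$ thus differ by $O(\varepsilon k^{\ell-1})$. This tends to zero because $\varepsilon^2k^{2\ell-2}=k^{2\ell-2}/(m\delta)$.

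We have $|y(x)|\le|x|$, and $y(x)\to x$ locally uniformly. Dominated convergence under $F$ therefore yields
\[
\int y^n\,dF_k\to M_n(F)\quad(n<2\ell),\qquad\int|y|^{2\ell}\,dF_k\to M_{2\ell}(F).
\]
Under $F_k$, the variable $y(X)$ converges in law to $Q$. Uniform integrability gives $M_n(Q)=M_n(F)$ for $n<2\ell$, and Fatou's lemma gives $M_{2\ell}(Q)\le M_{2\ell}(F)$.

\subsubsection*{Part (iii)}
The set $\cQ_1(F)$ consists of the laws with mean zero and variance at most $\sigma^2$, and it contains $Q^*$. The two bounds in the proof of Theorem \ref{th:hier}(iii) apply without change.\qed

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

Take $\sigma=1$, and let $[-z,z]$ have normal probability $1-\alpha$. Then $L(F)=2z$, and by \eqref{eq:two} no honest rule has a smaller length at $G_k(F)$.

Suppose that $\log m/\log k\to\infty$. With $\delta=m^{-1/2}$, Theorem \ref{th:iid}(ii) applies for every $\ell$. It suffices to show that $\Lambda_\ell(F)\to2z$. Given $L>2z$, choose a continuous $f:\R\to[0,1]$ with $\int f\,dx\le L$ and $\int f\,dF>1-\alpha$. By the method of moments, any sequence $Q_\ell\in\cQ_\ell(F)$ converges weakly to $F$. Hence $\int f\,dQ>1-\alpha$ on all of $\cQ_\ell(F)$ for large $\ell$, and $\Lambda_\ell(F)\le L$.

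Otherwise, $m=o(k^{2\ell})$ along a subsequence for some $\ell$. By Theorem \ref{th:iid}(i), it suffices to show that $\Lambda_\ell(F)>2z$. Let $q$ be the projection of $\mathbf 1_{[-z,z]}$, in $L^2[-z-1,z+1]$, onto the polynomials of degree at most $2\ell$. Put $g=q-\mathbf 1_{[-z,z]}$ on that interval and $g=0$ elsewhere. Then $g$ is bounded and orthogonal to those polynomials, and $\int_{-z}^zg=-\int g^2<0$.

For small $t>0$, the function $\varphi+tg$ is the density of a law $Q_t\in\cQ_\ell(F)$. With $\lambda=\varphi(z)$,
\[
K_{Q_t}(2z)\le2z\lambda+\int(\varphi+tg-\lambda)_+\,dx=1-\alpha+t\int_{-z}^zg\,dx+o(t)<1-\alpha .
\]
The concave function $K_{Q_t}$ is continuous at $2z$, so $L(Q_t)>2z$.\qed

\end{document}
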